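# Near-Optimal $b$-Bit Sketches for Estimating Multi-Way Similarities over Skew-Free Tree Joins

Claude

*Autonomous unpublished manuscript*

## Abstract

Minwise hashing estimates the overlap of sets that lie in one common domain. This study treats sets that lie in different domains and are linked by tables, with every set and every table sketched separately. We assume a fixed tree-shaped schema, one set on each attribute, and tables without skew, meaning that no value exceeds its even share of a table's nominal size. The tables may have any density and arbitrarily large degrees. We estimate the join size, divided by its natural upper bound, to additive error $\epsilon$.

For small $\epsilon$, down to the inverse square root of the smallest domain size, we determine all achievable sketch lengths for the sets, up to constant factors. They are governed by **multiterminal cuts** of the schema. For constant $\epsilon$, the tables cost only a logarithmic factor more. The method stores a $b$-bit label for each sampled value and stores no tuples. On a snowflake schema with $d$ arms and domains of size $n$, it uses $O(\sqrt n\log n)$ bits per sketch. Any method that can return even one tuple of the join needs $\Omega(n^{d/(d+1)})$ bits.

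## 1 Introduction

Li, König and Gui [13] showed that a few bits per hashed value suffice to estimate the resemblance of three sets. One of their motivations was the estimation of join sizes. Their method lets the sets coordinate their samples through a shared permutation of a single domain. Many applications have no single domain.

**Database query optimization** &nbsp; A query may select a set of customers, a set of products and a set of regions, and ask how many sales involve all three. The sets contain different kinds of keys. Their overlap is defined only through the tables that link them, and these tables are often the largest objects in the query.

**Associations across collections** &nbsp; One word defines a set of papers, a second a set of patents, and a third a set of news articles. Their co-occurrence along citation links is a three-way similarity of the same kind.

We ask how many bits of each set and each table must be kept to estimate such a similarity.

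### 1.1 Tree-Shaped Schemas without Skew

We consider schemas without cycles, such as chains, stars and snowflakes. We also assume that the tuples of a table are evenly spread over the values in each column. This is a one-sided form of the uniformity assumption of classical query optimizers [16]. Those optimizers also assume that selections are independent. Here the sets and tables may be correlated in any way.

### 1.2 Minwise Hashing and Random Projections

For one domain, **minwise hashing** [2] and its $b$-bit versions [12, 13] are well understood; lower bounds appear in [14]. The usual extension to joins is **correlated sampling** [18]. It hashes each attribute, keeps the tuples whose hash values are small, and joins the samples.

**Random projections** also extend to joins [1, 3, 9]. Their variance guarantees scale with the product of the sizes of all inputs. For the snowflake in Sec. 5, these guarantees call for sketches larger than the data.

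**Limitations of joining samples** &nbsp; The join of the samples is informative only if it contains a tuple. We will show that finding one tuple can be polynomially more expensive than estimating the number of tuples.

### 1.3 Prior Work on Sketching Joins

The closest work is by Kallaugher, Kapralov and Price [11]. They proved that sampling hashed vertices is an optimal linear sketch, up to logarithmic factors, for counting a connected pattern in a graph of bounded degree. They also gave bounds for hypergraphs and, for some patterns, allowed moderately growing degrees. For constant degrees, the exponent $1-1/m$ in our Table 1 already follows from their bounds. Our results cover every density, and show that joining samples is no longer optimal in general.

Several of our tools have earlier sources.

- The labels come from a boosting proof of weak regularity [5, 17]. We use multiplicative updates as in [8], capped as in [4].
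- The variance calculation is the standard one for U-statistics [10].
- The hard inputs hide a parity, as in the hidden matching problems [6, 19, 11]. Ours hide it across several scales.
- We analyze these inputs with Han's monotonicity argument [7] and the leave-one-out entropies used in coding theory [15].

### 1.4 Notation

There is a set $V$ of $m\ge2$ attributes. Attribute $v$ has a known domain $\Omega_v$ of size $n_v$ and carries a set $S_v\subseteq\Omega_v$. A table is indexed by a set $e\subseteq V$ with $|e|\ge 2$, and has contents $T_e\subseteq\prod_{v\in e}\Omega_v$.

The *schema graph* has a node for every attribute and every table. It has an edge $(e,v)$, called a *column*, whenever $v\in e$. We make two assumptions throughout.

- **Tree shape.** The schema graph is a tree. Hence $\sum_e(|e|-1)=m-1$, there are fewer than $m$ tables, and there are fewer than $2m$ columns.
- **No skew.** Each table has a known nominal size $N_e$, with $\max_{v\in e}n_v\le N_e\le\prod_{v\in e}n_v$. Each value of each $v\in e$ occurs in at most $N_e/n_v$ tuples of $T_e$.

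All $n_v$ and $N_e$ are powers of two, and $\log$ has base 2. Let $J$ be the number of tuples $x\in\prod_v S_v$ whose restriction $x_e$ belongs to $T_e$ for every $e$. Define

$$L_e=\frac{\prod_{v\in e}n_v}{N_e},\qquad J_0=\frac{\prod_v n_v}{\prod_e L_e},\qquad R=\frac{J}{J_0}.\tag{1}$$

We call $L_e$ the *sparsity* of table $e$ and $R$ the *similarity*. Lemma 1 below shows that $0\le R\le1$.

For nonempty $U\subseteq V$, a *cut of $U$* is a collection of tables and columns whose removal leaves no two members of $U$ connected. Table $e$ has price $L_e$ and column $(e,v)$ has price $n_v$. Put

$$\Gamma(U)=\min_{\text{cuts of }U}\ (\text{product of the prices}),\qquad \kappa_\epsilon=\max_{\emptyset\ne U\subseteq V}\left(\frac{\Gamma(U)}{\epsilon^2}\right)^{1/|U|}.\tag{2}$$

In particular, $\Gamma(U)=1$ when $|U|=1$.

A *scheme* encodes every set and every table separately, using shared randomness. Its decoder sees the sketches and that randomness. The scheme is *$\epsilon$-accurate* if $\mathbf{Pr}(|\hat R-R|\le\epsilon)\ge2/3$ on every input satisfying the assumptions. We measure storage only. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ may depend on $m$.

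### 1.5 Main Contributions

Under the assumptions of Sec. 1.4, we prove the following.

- Every table can be replaced by labels of $b=O(\epsilon^{-2}\log 2L_e)$ bits per attribute value. The labels remain useful when each domain is sampled independently (Theorems 1 and 2).

- Suppose $S_v$ is stored in $k_v$ bits. Up to constant factors, the conditions
$$\prod_{v\in U}k_v\ \ge\ \Gamma(U)/\epsilon^2\qquad\text{for every nonempty }U\subseteq V$$
are sufficient for $\epsilon$-accuracy (Theorem 2). They are also necessary when $\max_v n_v^{-1/2}\le\epsilon\le\epsilon_0(m)$, even if the decoder receives all tables in full (Theorem 3). For small constant $\epsilon$, this determines the optimal length of the longest sketch, tables included, within one logarithmic factor.

- On a snowflake schema, estimating the join size takes polynomially less storage than returning a tuple of the join (Theorem 4).

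Alg. 1 summarizes the method.

---

**Algorithm 1** The $b$-bit sketch for a tree-shaped join without skew.

---

**Input:** Sets $S_v$, tables $T_e$, accuracy $\epsilon\in(0,1]$, and sample sizes $k_v\ge1$.

**Pre-processing phase:**

1) For each $v$, use the shared randomness to draw $k_v$ independent uniform values from $\Omega_v$.
2) For each set $S_v$, store one membership bit per sampled value.
3) For each table, compute the labels of Theorem 1 with $\eta=\epsilon/(36m^2)$. Store the signs and the labels of the sampled values.

**Estimation phase:**

1) Let $F(x)=\prod_v 1\{x_v\in S_v\}\prod_e\tilde K_e(x_e)$, with $\tilde K_e$ computed from the labels by (4).
2) Output the average $\hat R$ of $F$ over all $\prod_v k_v$ ways of choosing one sample per attribute.

---

## 2 The $b$-Bit Representation of a Table

Expectations over $x$ are uniform on the product of the domains. Put $K_e=L_e\cdot1_{T_e}$. Then

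$$R=\mathbf E\Big[\prod_v1\{x_v\in S_v\}\prod_eK_e(x_e)\Big],\qquad 0\le K_e\le L_e,\qquad \mathbf E[K_e\mid x_v]\le1\quad(v\in e).\tag{3}$$

The last inequality restates the absence of skew. We need an approximation of $K_e$ that can be evaluated from short labels and nearly preserves both bounds in (3). These bounds will control the variance.

**Theorem 1** *Fix a table $e$ and $0<\eta\le1$, and let $b=1+\lfloor8(1+\ln L_e)/\eta^2\rfloor$. There are label bits $\phi_{v,t}:\Omega_v\to\{0,1\}$, for $v\in e$ and $0\le t<b$, and signs $\sigma_t\in\{-1,1\}$, such that*

$$\tilde K_e(x)=\prod_{v\in e}\phi_{v,0}(x_v)\cdot\min\Big\{L_e,\ \exp\Big(\frac\eta4\sum_{t=1}^{b-1}\sigma_t\prod_{v\in e}\phi_{v,t}(x_v)\Big)\Big\}\tag{4}$$

*has the following properties.*

1. *$0\le\tilde K_e\le L_e$, and $\mathbf E[\tilde K_e\mid x_v]\le1+1/m$ for every $v\in e$.*
2. *For all functions $g_v:\Omega_v\to[0,1]$, we have $\big|\mathbf E\big[(K_e-\tilde K_e)\prod_{v\in e}g_v(x_v)\big]\big|\le3|e|m\eta$.*

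Thus the decoder only needs a signed count of the positions at which all $|e|$ labels contain a 1.

**Proof.** Write $K=K_e$ and $L=L_e$. Define $\psi(\lambda)=\exp(\lambda)$ for $\lambda\le\ln L$, and $\psi(\lambda)=L(1+\lambda-\ln L)$ otherwise. Then $\psi'(\lambda)=\min\{L,\exp\lambda\}$. Since $\ln\psi'$ is 1-Lipschitz, we have $|\psi'(\lambda+u)-\psi'(\lambda)|\le2|u|\psi'(\lambda)$ for $|u|\le1$. Integrating gives

$$\psi(\lambda+u)\le\psi(\lambda)+(u+u^2)\,\psi'(\lambda)\qquad(|u|\le1).\tag{5}$$For a real function $\lambda(x)$, let $M=\psi'(\lambda)$ and $\Phi=\mathbf E[\psi(\lambda)-K\lambda]$. In both cases of the definition of $\psi$, the bounds $0\le K\le L$ give $\psi(\lambda)-K\lambda\ge-K\ln L$. As $\mathbf EK\le1$, it follows that $\Phi\ge-\ln L$.

Start with $\lambda=0$, where $\Phi=1$. Suppose some box $B=\prod_{v\in e}B_v$ has discrepancy $\Delta=\mathbf E[(K-M)1_B]$ with $|\Delta|>\eta$. Add $\frac\eta4\operatorname{sign}(\Delta)1_B$ to $\lambda$. Because $\mathbf E[M1_B]\le1+|\Delta|$, inequality (5) shows that the change in $\Phi$ is at most

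$$-\frac\eta4|\Delta|+\frac{\eta^2}{16}(1+|\Delta|)\le-\frac\eta8|\Delta|<-\frac{\eta^2}8.$$

The process therefore stops after at most $b-1$ steps. Let $\phi_{v,t}$ indicate side $v$ of the $t$-th box, and let $\sigma_t$ be its sign. Pad with empty boxes if necessary. Every box now has discrepancy at most $\eta$. By multilinearity, the same holds for every product of $[0,1]$-valued functions.

It remains to control the marginals. Let $H_v$ be the set of values at which $\mathbf E[M\mid x_v]>1+1/m$, and put $\mu_v=\mathbf E[M1\{x_v\in H_v\}]$. The event $x_v\in H_v$ is a box, so

$$\mu_v\le\mathbf{Pr}(x_v\in H_v)+\eta\le\frac{\mu_v}{1+1/m}+\eta .$$

Hence $\mu_v\le(m+1)\eta$. Let $\phi_{v,0}$ indicate the complement of $H_v$. This gives Property 1. The discrepancy is now at most $\eta+|e|(m+1)\eta\le3|e|m\eta$, which gives Property 2. ∎

## 3 The Bias and Variance of the Estimator

**Theorem 2** *For a tree-shaped join without skew, Alg. 1 stores $k_v$ bits for $S_v$. It stores $b_e(1+\sum_{v\in e}k_v)$ bits for $T_e$, where $b_e\le Cm^4\epsilon^{-2}\log2L_e$ for an absolute constant $C$. Its estimate satisfies*

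$$|\mathbf E\hat R-R|\le\frac\epsilon2,\qquad \mathrm{Var}(\hat R)\le9\sum_{\emptyset\neq U\subseteq V}\frac{\Gamma(U)}{\prod_{v\in U}k_v}.\tag{6}$$

*In particular, it is $\epsilon$-accurate if $\prod_{v\in U}\frac{k_v}{120m}\ge\Gamma(U)/\epsilon^2$ for every nonempty $U$.*

The proof uses the tree shape through the following observation.

**Lemma 1** *Consider a schema graph that is a forest with $q$ tables. Let each table carry a nonnegative function $G_e$ with $\mathbf E[G_e\mid x_v]\le\alpha$ for all $v\in e$. Fix the value of at most one attribute in each component. Then the average of $\prod_eG_e$ over the other attributes is at most $\alpha^q$.*

**Proof.** Root each component at its fixed attribute, or at any attribute if none is fixed. The children of a deepest table occur in no other table. Averaging over them removes that table at the cost of a factor at most $\alpha$. Repeat. ∎

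With $\alpha=1$, this gives $R\le1$. Below we take $\alpha=1+1/m$, so that $\alpha^q<3$.

**Proof of Theorem 2.** The storage bounds follow from Theorem 1.

*Bias.* We have $\mathbf E\hat R=\mathbf EF$. Replace $K_e$ by $\tilde K_e$ in (3), one table at a time. Removing $e$ splits the schema into one branch for each $v\in e$. Averaging the factors of that branch with $x_v$ fixed gives a function $g_v(x_v)\ge0$. By Lemma 1, $\prod_{v\in e}\|g_v\|_\infty\le3$. So the replacement changes the expectation by at most $9|e|m\eta$. The total change is at most $18m^2\eta=\epsilon/2$.

*Marginals.* Let $F_U=\mathbf E[F\mid x_U]$. We claim that

$$F_U\le3\,\Gamma(U)\quad\text{everywhere}.\tag{7}$$

Take a cheapest cut of $U$, and bound the indicators of the sets by 1. For a removed table, use $\tilde K_e\le L_e$. For a removed column $(e,v)$ of a remaining table, use

$$\tilde K_e(x_v,x_{e\setminus v})\le n_v\,\mathbf E_{x'}\tilde K_e(x',x_{e\setminus v}),$$

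where $x'$ is a new leaf attribute with domain $\Omega_v$. These steps extract the factor $\Gamma(U)$. Each remaining component contains at most one member of $U$, so Lemma 1 proves (7). The same lemma gives $\mathbf EF\le3$. Therefore $\mathbf E[F_U^2]\le9\Gamma(U)$.

*Variance.* Consider two terms of $\hat R$ whose sample indices agree exactly on $U$. If $U$ is empty, they are independent. Otherwise their covariance is at most $\mathbf E[F_U^2]$. The fraction of such pairs is at most $1/\prod_{v\in U}k_v$. This proves (6).

Under the final hypothesis of the theorem,

$$\mathrm{Var}(\hat R)\le9\epsilon^2\Big[\Big(1+\frac1{120m}\Big)^m-1\Big]<\frac{\epsilon^2}{12}.$$

Chebyshev's inequality at distance $\epsilon/2$ completes the proof. ∎

## 4 The Matching Lower Bound

Every term of the variance bound (6) corresponds to an obstacle for all schemes.

**Theorem 3** *Consider a tree-shaped join without skew. Let $\epsilon_0=2^{-m(m+1)-3}$ and assume $\max_vn_v^{-1/2}\le\epsilon\le\epsilon_0$. If an $\epsilon$-accurate scheme stores each $S_v$ in $k_v$ bits, then*

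$$\prod_{v\in U}k_v=\Omega\big(\Gamma(U)/\epsilon^2\big)\qquad\text{for every nonempty }U\subseteq V.$$

*This holds even if the decoder receives all tables in full.*

Theorems 2 and 3 give the following consequence.

**Corollary 1** *Under the assumptions of Theorem 3, the least possible length of the longest set sketch is $\Theta(\kappa_\epsilon)$. The least possible length of the longest sketch, tables included, is $\Omega(\kappa_\epsilon)$ and $O(\kappa_\epsilon\,\epsilon^{-2}\log 2L)$, where $L=\max_eL_e$.*

To prove Theorem 3, fix $U$ and call its members *terminals*. We construct inputs on which an estimate of $R$ reveals a hidden bit, and show that short sketches say little about that bit.

### 4.1 Distributing the Sparsity of a Table among Its Columns

Put $a=m+1$ and

$$\ell_v=\log n_v-a,\qquad c_e=\max\{0,\ \log L_e-(|e|-1)a\}.$$

These are nonnegative integers, by the assumption on $\epsilon$. Give table $e$ the additive price $c_e$ and column $(e,v)$ the additive price $\ell_v$. Let $\gamma$ be the least total price of a cut of $U$. Then

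$$\gamma\ge\log\Gamma(U)-3ma.\tag{8}$$

For a vector $w$, let $\tau(w)$ be the sum of its entries minus its largest entry. Since $N_e\ge\max_{v\in e}n_v$, we have $c_e\le\tau((\ell_v)_{v\in e})$.

**Lemma 2** *There are integer widths $0\le w_{e,v}\le\ell_v$, with $\tau((w_{e,v})_{v\in e})=c_e$ for every table, such that every cut of $U$ consisting only of columns has total width at least $\gamma$.*

**Proof.** Start with $w_{e,v}=\ell_v$ and use the widths as column prices. We lower them at one table at a time, preserving the minimum price of a cut.

Consider table $e$ and the branch rooted at $v\in e$. Let $A_v$ be the least price of separating the terminals inside this branch. Let $B_v\ge A_v$ be the least price, inside the branch, if in addition no terminal may stay connected to $v$. Set $B_v=\infty$ if $v$ is a terminal. The extra price of keeping all terminals of the branch away from $e$ is then $r_v=\min\{B_v-A_v,\ w_{e,v}\}$.

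A cut either removes $e$ or pays this extra price in all branches but one. Its minimum price is therefore

$$\sum_{v\in e}A_v+\min\{c_e,\tau(r)\}.$$

Raising one entry of an integer vector by 1 raises $\tau$ by 0 or 1. Hence there is an integer vector $0\le w'\le r$ with $\tau(w')=\min\{c_e,\tau(r)\}$. Take $w'$ as the new widths at $e$. The extra prices become $w'$, so the displayed minimum is unchanged.

After all tables are processed, $\tau\le c_e$ at each table. Finally raise widths one unit at a time, without exceeding $\ell_v$, until $\tau=c_e$. This makes no cut cheaper. ∎

Put $\ell_e=\max_{v\in e}w_{e,v}$. Assign a bit string $x_u$ of length $\ell_u$ to each node $u$ of the schema graph. Call the assignment *consistent* if, for every column, $x_e$ and $x_v$ agree in their first $w_{e,v}$ bits. The attribute strings determine the table strings.

At table $e$, each value of $x_v$ has exactly $2^{\sum_{u\in e}\ell_u-c_e-\ell_v}$ consistent extensions to the other attributes of $e$. By the definition of $c_e$,

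$$2^{\sum_{u\in e}\ell_u-c_e-\ell_v}\le N_e/n_v.\tag{9}$$

Since the schema is a tree, the number of consistent assignments is

$$2^{\sum_v\ell_v-\sum_ec_e}=R_1J_0,\qquad\text{where }R_1\ge2^{-ma}.\tag{10}$$

For any one attribute, every string occurs in the same number of them.

### 4.2 Hiding One Bit across Several Scales

Sums of bits are taken modulo 2. Identify $\Omega_v$ with $[2^{\ell_v+1}]\times\{0,1\}^V$. For each terminal $v$, independently draw

- a uniform function $Z_v:[2^{\ell_v+1}]\to\{0,1\}$;
- a uniform injection $\pi_v:\{0,1\}^{\ell_v}\to[2^{\ell_v+1}]$.

Let $S_v=\{(p,g):g_v=Z_v(p)\}$ for terminals, and let $S_v=\Omega_v$ otherwise.

Fix one terminal $v_0$ and put $\theta=\epsilon/\epsilon_0\le1$. Draw independent noise bits $\xi(x)$, for $x\in\{0,1\}^{\ell_{v_0}}$, with $\mathbf{Pr}(\xi(x)=0)=(1+\theta)/2$. Define

$$y_{v_0}(x)=Z_{v_0}(\pi_{v_0}(x))+\xi(x),\qquad y_v(x)=Z_v(\pi_v(x))\quad(v\in U\setminus\{v_0\}).$$

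The tables in Sec. 4.3 will be fixed functions of $Z$, $\pi$ and $\xi$. By averaging, we may fix all randomness of the scheme so that it succeeds with probability at least $2/3$ on this input distribution. The sketch $M_v$ of a terminal is then a $k_v$-bit function of $Z_v$.

For a bit $X$, write $D(X\mid W)=1-H(X\mid W)$.

**Lemma 3** *There are a bit $z$, functions $t_v:\{0,1\}^{\ell_v}\to\{0,1\}$ for $v\in U$, and a random variable $Y$ with the following properties. The bit $z$ and the functions $t_v$ depend only on $(y_v)_{v\in U}$. The variable $Y$ determines all $M_v$, $\pi_v$ and $t_v$. Every consistent assignment satisfies*

$$\sum_{v\in U}\big(y_v(x_v)+t_v(x_v)\big)=z.\tag{11}$$

*Moreover,*

$$D(z\mid Y)\le2^{|U|-\gamma}\,\theta^2\prod_{v\in U}k_v.\tag{12}$$

**Proof.** Begin with isolated nodes and insert the columns in order of nonincreasing width. For each component that contains a terminal, we maintain a *level* $\ell$, secret bits $s(x)$ for $x\in\{0,1\}^\ell$, a *view* $Y$, and a number $I$. They satisfy two conditions.

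(a) In every consistent assignment, the terminals of the component share a prefix $x$ of length $\ell$. The sum of $y_v(x_v)+t_v(x_v)$ over these terminals is $s(x)$.

(b) For every $x$, we have $D\big(s(x)\mid Y,(s(x'))_{x'\ne x}\big)\le I/2^\ell$.

*Initialization.* A terminal $v$ starts with $\ell=\ell_v$, $s=y_v$, $t_v=0$ and $Y=(M_v,\pi_v)$. For $v\ne v_0$, Fact 2 in Appendix A gives (b) with $I=k_v$. For $v_0$, condition also on the noise at all $x'\neq x$, which can only increase $D$. Facts 1 and 2 then give (b) with $I=2\theta^2k_{v_0}$.

*Lowering the level by one.* For $x\in\{0,1\}^{\ell-1}$, add the bit $\delta(x)=s(x0)+s(x1)$ to the view. The new secret at $x$ is $s(x0)$. Choose one terminal $v$ of the component by a fixed rule, and add $\delta(x)$ to $t_v(x_v)$ whenever $x_v$ begins with $x1$. This preserves (a).

Fix $x$, and let $W$ consist of the old view and all old secrets other than $s(x0)$ and $s(x1)$. The new conditioning in (b) is equivalent to $(W,\delta(x))$. By the chain rule,

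$$\begin{aligned}D\big(s(x0)\mid W,\delta(x)\big)&\le2-H\big(s(x0),s(x1)\mid W\big)\\&\le D\big(s(x0)\mid W,s(x1)\big)+D\big(s(x1)\mid W,s(x0)\big)\le I/2^{\ell-1}.\end{aligned}$$

So lowering the level preserves $I$.

*Inserting a column of width $w$.* If at most one of the two components contains a terminal, carry over its data, if any, unchanged. Otherwise call the column a *merging column*.

At a merging column both levels are at least $w$. Indeed, a component with several terminals has level equal to the width of an earlier column. A component with one terminal $v$ has level $\ell_v$, and either the present column or an earlier one is incident to $v$.

Lower both levels to $w$. Then put $s=s_1+s_2$ and $Y=(Y_1,Y_2)$. All inserted columns have width at least $w$, so (a) holds. The pairs $(s_1,Y_1)$ and $(s_2,Y_2)$ are independent, because they involve different terminals. Condition on both $s_1(x')$ and $s_2(x')$ for all $x'\neq x$ and apply Fact 1. This gives (b) with

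$$I=2I_1I_2/2^w.$$

*Completion.* When the tree is complete, lower its level to zero and let $z$ be the one remaining secret. Condition (a) gives (11).

There are $|U|-1$ merging columns. They form a cut of $U$, since the last column inserted on the path between any two terminals is a merging column. By Lemma 2, their total width is at least $\gamma$. Condition (b) now gives (12). ∎

### 4.3 Reading the Bit from the Similarity

For $v\notin U$, let $\pi_v$ be a fixed injection and let $t_v=0$. Let $\mathcal G$ be the set of vectors in $\{0,1\}^V$ that have even weight and are supported on $U$. Write $\mathbf 1_v$ for the unit vector at $v$. For each $v$, the map

$$(x,g)\longmapsto\big(\pi_v(x),\ g+t_v(x)\mathbf 1_v\big)\in\Omega_v\tag{13}$$

is injective. Let $T_e$ consist of the images of all tuples $((x_v,g))_{v\in e}$ in which the strings are consistent at $e$ and $g\in\mathcal G$ is common to all columns. By (9), these tables have no skew. They are determined by $Y$, and hence so is the output $\hat R$.

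A tuple of the join corresponds to a consistent assignment and one $g\in\mathcal G$ with

$$g_v=Z_v(\pi_v(x_v))+t_v(x_v)\qquad\text{for all }v\in U.$$

These equations determine $g$. By (11), it has even weight exactly when $\xi(x_{v_0})=z$. Let $p$ be the fraction of noise bits equal to 0. By (10),

$$R=R_1p\ \ \text{ if }z=0,\qquad R=R_1(1-p)\ \ \text{ if }z=1.$$

Since $\epsilon^2n_{v_0}\ge1$, we have $\theta^22^{\ell_{v_0}}\ge2^{2ma+6-a}>400$. Chebyshev's inequality gives $p\ge\frac12+\frac\theta4$ with probability at least $0.99$. Also $\epsilon\le\theta R_1/8$. Comparing $\hat R$ with $R_1/2$ therefore recovers $z$ with probability greater than $0.6$.

By Fano's inequality, $D(z\mid Y)\ge1-h(0.6)>1/35$, where $h$ is the binary entropy function. Together with (12) and (8), this gives

$$\prod_{v\in U}k_v\ \ge\ \frac{\epsilon_0^2}{35\cdot2^{m+3ma}}\cdot\frac{\Gamma(U)}{\epsilon^2}.$$

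This proves Theorem 3. ∎

## 5 Quantifying the Improvements over Joining Samples

Table 1 evaluates (2) for several schemas. The *snowflake* has attributes $A_1,\dots,A_d$ and $C_1,\dots,C_d$, with $d\ge2$. It has a central table on $(A_1,\dots,A_d)$ of nominal size $n^d$. Each pair $(A_i,C_i)$ is linked by a one-to-one table, of nominal size $n$.

Table 1: The optimal sketch length for small constant $\epsilon$, within a factor $O(\log n)$. All domains have size $n$.

| Schema | $\max_U\Gamma(U)^{1/\lvert U\rvert}$ |
|---|---|
| Two sets, one table of sparsity $L$ | $L^{1/2}$ |
| Three sets, one table of sparsity $L$ | $\max\{\min(L,n)^{1/2},\ L^{1/3}\}$ |
| A chain of $m$ sets with one-to-one tables | $n^{1-1/m}$ |
| A chain of five sets with sparsities $n,\sqrt n,\sqrt n,n$ | $n^{5/8}$ |
| The snowflake with $d$ arms | $n^{1/2}$ |

In the fourth row, the maximizing $U$ omits the middle attribute. So it is not enough to examine connected parts of the schema.

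In the snowflake, the central table has price 1. Hence $\Gamma(U)=n^j$, where $j$ counts the arms with both attributes in $U$. We compare this with the cost of producing a tuple.

**Theorem 4** *Fix $d$ and let $n$ be sufficiently large. Suppose a scheme for the snowflake returns a tuple of the join, with probability at least $2/3$, whenever $R\ge2^{-d-2}$. If it uses $k_0$ bits for the central table and $k_i$ bits for $S_{C_i}$, then*

$$k_0k_1\cdots k_d=\Omega(n^d).$$

**Proof.** Let the central table and the sets $S_{C_i}$ include each possible element independently with probability $1/2$. Let each $S_{A_i}$ be the whole domain. Let the one-to-one tables be independent uniform bijections $\pi_i$, and give them to the decoder. With probability $1-o(1)$, we have $R\ge2^{-d-2}$. Fix the randomness of the scheme so that it succeeds with probability at least $2/3-o(1)$.

Call an element of one of these $d+1$ random inputs *likely* if, given the sketch of that input, it is present with probability at least $0.6$. For independent uniform bits $X_j$ and a $k$-bit sketch $M$, subadditivity of entropy gives $\sum_jD(X_j\mid M)\le k$. Since $1-h(0.6)>1/35$, input $i$ has at most $35k_i$ likely elements in expectation.

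The lists of likely elements and the bijections are mutually independent. Consider the likely central tuples $(u_1,\dots,u_d)$ for which every $\pi_i(u_i)$ is also likely. Their expected number is at most $35^{d+1}k_0\cdots k_d/n^d$. When there is no such tuple, every output is correct with conditional probability below $0.6$. Therefore

$$2/3-o(1)\le0.6+35^{d+1}k_0\cdots k_d/n^d.\qquad∎$$

Theorem 4 applies to every method that stores subsets of the inputs and rescales the size of their join, however each subset is chosen from its own input. For $\epsilon<2^{-d-2}$, such a method needs a nonempty join to be accurate. Two cases show the gap for constant $\epsilon$.

- **Equal budgets.** Joining samples needs $\Omega(n^{d/(d+1)})$ bits for some sketch. Alg. 1 uses $O(\sqrt n\log n)$ bits for every sketch.
- **Constant-size sketches of the outer sets $S_{C_i}$.** Joining samples needs $\Omega(n^d)$ bits for the central table, which is the cost of storing it outright. Alg. 1, with $k_{A_i}=O(n)$ and $k_{C_i}=O(1)$, uses $O(n)$ bits for it.

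## 6 Conclusion

For tree-shaped joins without skew, with a set on every attribute, the storage needed to estimate multi-way similarity is governed by the multiterminal cuts of the schema. In the stated range of $\epsilon$, the bounds for the sets are tight up to constants. For constant $\epsilon$, including the tables leaves a gap of one logarithmic factor. The $b$-bit labels let the decoder estimate a join from sketches too short to reveal any of its tuples.

The results are theoretical and concern storage. Constructing the labels requires the whole table and a search for boxes of large discrepancy. We claim no efficient algorithm for that search, and no support for merging or updating the table sketches.

**Future work**: We do not determine the optimal storage for cyclic schemas or skewed tables. When some attributes carry no set, Alg. 1 still applies but need not be optimal. We also leave open the best dependence of the table sketches on $\epsilon$ and $\log L_e$.

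## A Review of Two Entropy Inequalities

**Fact 1** *Let $X_1,X_2$ be bits, with $(X_1,W_1)$ independent of $(X_2,W_2)$. Then*

$$D(X_1+X_2\mid W_1,W_2)\le2\,D(X_1\mid W_1)\,D(X_2\mid W_2).$$

*A bit $\xi$ with $\mathbf{Pr}(\xi=0)=(1+\theta)/2$ has $D(\xi)\le\theta^2$.*

**Proof.** The series $1-h(\frac{1+\beta}2)=\frac1{\ln2}\sum_{j\ge1}\frac{\beta^{2j}}{2j(2j-1)}$ gives

$$\frac{\beta^2}{2\ln2}\le1-h\Big(\frac{1+\beta}2\Big)\le\beta^2\qquad(|\beta|\le1).$$

The upper bound proves the second claim. For the first, let $\beta_i=\mathbf E[(-1)^{X_i}\mid W_i]$. The conditional bias of $X_1+X_2$ is $\beta_1\beta_2$. So the left side is at most $\mathbf E\beta_1^2\,\mathbf E\beta_2^2$, which is at most $(2\ln2)^2D(X_1\mid W_1)D(X_2\mid W_2)$. Finally, $(2\ln2)^2<2$. ∎

**Fact 2** *Let $Z$ be uniform on $\{0,1\}^{2r}$, and let $M$ be a $k$-bit function of $Z$. Let $p_1,\dots,p_{2r}$ be a uniform ordering of the coordinates, independent of $Z$. Put*

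$$D_j=D\big(Z(p_j)\mid M,\ p_1,\dots,p_j,\ Z(p_1),\dots,Z(p_{j-1})\big).$$

*Then $D_r\le k/r$.*

**Proof.** By the chain rule, $\sum_{j=1}^{2r}D_j=2r-H(Z\mid M)\le k$. Conditioning cannot increase entropy and the ordering is exchangeable, so $0\le D_1\le\dots\le D_{2r}$. Hence $(r+1)D_r\le k$. ∎
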